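# Learning Graphical Games by Convex Minimization: Sufficient and Necessary Numbers of Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many parameters a convex estimator needs in order to recover the pure-strategy Nash equilibria (PSNE) of a linear influence game with $n$ players and in-degree $k$. Ghoshal and Honorio analyzed logistic regression, which has $n^2$ parameters, for data in which every equilibrium is likelier than every other joint action. We show that no choice of loss, regularizer or post-processing makes an estimator of this size consistent in that generality. With uniform noise, $\Theta\big(\binom nk\big)$ parameters are necessary and sufficient when $k\ge2$ and $n\ge 8k^4$. If the noise may deviate from uniform by one percent, $2^{\Omega(n)}$ parameters are necessary already for $k=2$. We also give a family of games, observed at signal level $q$, whose sample complexity is $\Theta(k\log n/q)$ but which requires $n^{\Theta(k(1+\log(1/q)/\log\log n))}$ parameters. Any smaller convex estimator has an instance on which almost every equilibrium it reports is spurious.

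## 1 Introduction and Related Work

A graphical game [6] describes a population in which each agent responds to a few others. Its Nash equilibria are the predicted outcomes, and they are the input to tasks such as finding the most influential members of a legislature [5]. Payoffs are rarely observed, so the equilibria must be inferred from records of joint actions.

Honorio and Ortiz [4] proposed convex loss minimization for this purpose. Ghoshal and Honorio analyzed $\ell_1$-regularized logistic regression, first for a mixture of two uniform distributions [2] and then for any positive distribution that ranks equilibria above non-equilibria [1]. The latter paper states an upper bound of $O(k^2\log n)$ samples, subject to a condition on problem-dependent constants, and a lower bound of $\Omega(k\log n)$. The method was later extended to polymatrix games [3], and further sample bounds appear in [7].

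In this paper we ask how far the convex approach can be taken under the observation model of [1]. We allow any convex losses, any number of adaptively chosen programs, unlimited post-processing and infinitely many samples. We count only the total number of parameters. Our results are as follows, where $q$ is the signal level, and $q$ and $\varepsilon>0$ are fixed in the first two rows.

| Observations | Parameters necessary | Parameters sufficient |
|---|---|---|
| Within $1\pm\varepsilon$ of global noise, constant off the PSNE set ($k\ge2$, $n\ge8k^4$) | $\Omega\big(\binom nk\big)$ | $2\binom nk$ |
| Within $1\pm\varepsilon$ of global noise ($k\ge2$) | $\Omega(2^{n/2})$, with the base tending to $2$ as $k$ grows | $2^n$ |
| Parity model, with $t\approx1+\frac{\log(1/q)}{4\log\log n}$ | $(n/\log^8n)^{kt}$ | $n^{8kt}$ |

In particular, no convex method of polynomial size is consistent under Assumptions 1 and 2 of [1]. The additional condition in Theorem 1 of [1] does not rescue logistic regression: Appendix B gives a counterexample to that theorem as stated.

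The closest earlier work concerns the dimension of convex surrogate losses. Ramaswamy and Agarwal [8], Agarwal and Agarwal [9], and Finocchiaro, Frongillo and Waggoner [10] showed that a minimizer in $\mathbb R^d$ stays optimal on a set of distributions of codimension at most $d$. Our Lemma 1 is their argument, combined with the standard adversary argument for adaptive measurements [19]. The bound of [8] for estimating a mode already shows that finding a single equilibrium requires dimension $2^n-1$ if probabilities may be almost tied. That obstruction disappears when there is a gap, since dimension $n$ suffices for a dominant mode [9, 11]. In our instances, for fixed $k$ and $q$, equilibria are likelier than non-equilibria by a factor tending to infinity.

Finally, our parity model draws on statistical query lower bounds for parities [12], graphical models [13] and planted bicliques [14], and on hiding a subcube in a distribution with limited independence [16]. Statistical query bounds are known to limit convex programs that satisfy norm conditions [15]. They rely on bounded queries and inexact answers. Here the losses are unbounded and the answers are exact, so we must construct admissible distributions that reproduce every answer exactly.

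## 2 Preliminaries

Logarithms are to base 2. We write $U_A$ for the uniform distribution on a set $A$, $\mathbb E_A$ for the expectation under it, and $U$ for the uniform distribution on $\mathcal X=\{-1,+1\}^n$.

### 2.1 Linear Influence Games

In a linear influence game $G$, player $i$ receives the payoff $x_i\ell_i(x)$, where $\ell_i(x)=\sum_{j\ne i}w_{ij}x_j-b_i$. The PSNE set is
$$\mathcal{NE}(G)=\{x\in\mathcal X: x_i\ell_i(x)\ge0\text{ for all }i\}.$$
The game has in-degree at most $k$ if each $\ell_i$ depends on at most $k$ coordinates.

### 2.2 Games from Boolean Rules

Call a player *on* if it plays $+1$ and *off* otherwise. Constants, conjunctions of literals and disjunctions of literals are signs of affine functions that never vanish on $\mathcal X$. We may therefore specify a game by giving each player such a rule, as is common in hardness proofs. Its equilibria are the joint actions that obey every rule, and all payoffs at an equilibrium are positive. Players without a stated rule are constantly off. We use two devices.

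* **Split.** An $a$-way split of a player $p$ adds players $c_1,\dots,c_a$ with the rules $c_i=p\wedge\bigwedge_{j\ne i}\neg c_j$. If $p$ is off, they are all off. If $p$ is on, exactly one is on, and it can be any of them. The in-degree is $a$. A tree of $j$ such splits adds $ja$ players and has $1+j(a-1)$ leaves.
* **Veto.** Given a conjunction $C$ of at most $k$ literals, where $k\ge 2$, give three unused players the rules $p_1=C$, $p_2=p_1\wedge\neg p_3$ and $p_3=p_2$. If $C$ is false, all three are off. If $C$ is true, the rules have no solution. A veto thus deletes exactly the equilibria that satisfy $C$.

## 3 Problem Formulation

An *instance* is a game $G$ together with a distribution $P$ of full support on $\mathcal X$. A *model* is a set of instances. The global noise model of [1, 4], after a change of parameter, consists of the distributions
$$P_{G,q}=(1-q)\,U+q\,U_{\mathcal{NE}(G)},\qquad 0<q<1 .$$

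**Definition 1.** A *convex method* is a deterministic procedure that works in stages. At each stage it chooses, as an arbitrary function of the earlier answers,

* an open convex set $\Theta\subseteq\mathbb R^{d}$, for some $d\ge1$;
* a convex loss $L(\cdot,x):\Theta\to\mathbb R$ for each $x\in\mathcal X$;
* a convex regularizer $R:\Theta\to\mathbb R\cup\{\infty\}$, not identically infinite.

It receives the answer
$$\operatorname*{argmin}_{\theta\in\Theta}\ \mathbb E_{x\sim P}L(\theta,x)+R(\theta),$$
which must be a nonempty set whenever $P$ has full support. At the end it outputs a subset of $\mathcal X$, again an arbitrary function of the answers. It *has $D$ parameters* if the dimensions of its stages always sum to at most $D$.

A method is *consistent* on a model $\mathcal M$ if it outputs $\mathcal{NE}(G)$ for every $(G,P)\in\mathcal M$. We write $\operatorname{cd}(\mathcal M)$ for the least number of parameters of a consistent method.

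The estimator of [1] has $n^2$ parameters. Thresholding it is free, and refitting it or trying another penalty costs at most $n^2$ more. The exact mean of any function costs one parameter, by the squared loss. Hence gradient steps on non-convex losses are covered too, at one parameter per coordinate and step.

This notion is Fisher consistency, a standard necessary condition for surrogate losses [10]. It is also implied by guarantees of the form sought in [1]. Indeed, empirical minimizers of a convex objective converge to the population minimizer when the latter is unique. If for all large samples they lie, with high probability, in a fixed closed set whose points all give the right PSNE set, then the population minimizer lies there too.

## 4 Method and Results

### 4.1 Assumptions

All our instances have in-degree at most $k$ and satisfy the two assumptions of [1].

**Assumption 1.** $P(x)>P(y)>0$ whenever $x\in\mathcal{NE}(G)$ and $y\notin\mathcal{NE}(G)$.

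**Assumption 2.** $\mathcal{NE}(G)$ is nonempty, and every payoff at every equilibrium is positive.

The quantitative form of Assumption 2 in [1] follows by rescaling the payoffs. We study three models, with $0<\varepsilon\le1/2$.

**Nearly uniform noise.** The model $\mathcal M(q,\varepsilon)$ consists of the instances with $(1-\varepsilon)P_{G,q}\le P\le(1+\varepsilon)P_{G,q}$ pointwise.

**Uniform noise.** The model $\mathcal M_{\rm u}(q,\varepsilon)$ consists of those instances of $\mathcal M(q,\varepsilon)$ in which $P$ is constant outside $\mathcal{NE}(G)$. In the notation of [1], $\tilde p_{\min}=\tilde p_{\max}$.

For $\varepsilon=0$ there would be only finitely many distributions, and the mean of one generic function would distinguish them. It is the passage from [2] to the general observation model of [1] that makes the number of parameters a meaningful question.

**The parity model.** Throughout our treatment of this model, $n$ exceeds a sufficiently large absolute constant, $1\le k\le\frac12\log n$, and $1/n\le q\le0.99$. Put
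$$r=2\lceil\log n\rceil^3,\qquad s=\Big\lfloor\frac n{4rk}\Big\rfloor,\qquad t=1+\Big\lfloor\frac{\log(0.99/q)}{4\log\log n}\Big\rfloor .$$
Take $rks$ pairs of players, in which the two members copy each other, and keep all other players off. The PSNE set $B$ of this game is a cube with one bit for each pair. Arrange the bits in $r$ blocks, each consisting of $k$ groups of $s$ bits.

An index $\omega$ chooses one bit from every group and a sign for every block. Let $y_a$ be the product of the sign and the $k$ chosen bits of block $a$, and let
$$A_\omega=\{x\in B:y_1=\dots=y_r=1\}.$$
Then $|A_\omega|=2^{-r}|B|$, and $A_\omega$ is the PSNE set of a game $G_\omega$ of in-degree at most $k$. For $k=1$, make one member of each chosen pair constant. For $k\ge2$, veto the $2^{k-1}$ wrong patterns in each block. This takes $3r2^{k-1}\le n/2$ unused players, which are available.

The model $\mathcal E(q)$ consists of the instances $(G_\omega,P)$ such that
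$$P(A_\omega)\ge0.99q,\qquad \frac{3n}{|B|}\le P(x)\le\frac{1.01q}{|A_\omega|}\ \ (x\in A_\omega),\qquad 0<P(x)\le\frac3{|B|}\ \ (x\notin A_\omega).\tag{1}$$
The noise may be far from uniform, but every equilibrium is at least $n$ times as likely as every non-equilibrium.

### 4.2 Method

For uniform noise and $k\ge2$, we estimate by least squares the moments $\mathbb E_P\prod_{j\in S}x_j$ with $1\le|S|\le k$. A *candidate* is a player $i$ together with a nonzero affine function $\ell$ of at most $k$ other players. Its regret and score are
$$\rho_{i,\ell}(x)=|\ell(x)|-x_i\ell(x),\qquad \operatorname{score}(i,\ell)=\frac{\mathbb E_P\,\rho_{i,\ell}}{\mathbb E_{\mathcal X}\,\rho_{i,\ell}} .$$
The denominator equals $\mathbb E_{\mathcal X}|\ell|>0$. The regret involves up to $k+1$ players, but its degree as a polynomial is at most $k$: the first term depends on at most $k$ variables and the second is quadratic. This is the observation behind Chow's theorem on threshold functions [17]. The estimated moments therefore determine every score.

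The method outputs the common zeros of the regrets of all candidates of minimum score.

### 4.3 Sufficient Conditions

We first record that the parity model is statistically easy. For constant $q$, its sample complexity has the order of the lower bound in [1]. Proofs omitted from this section are in Appendix A.

**Proposition 1.** *On $\mathcal E(q)$, the PSNE set can be recovered exactly with probability at least $1-5/n$ from $\lceil30k\log n/q\rceil$ samples. Success probability $1/2$ requires $\Omega(k\log n/q)$ samples.*

**Theorem 1.**

*(a) For $k\ge2$, the method of Section 4.2 is consistent on all instances that satisfy Assumptions 1 and 2 and have $P$ constant outside the PSNE set. It has $\sum_{j=1}^k\binom nj$ parameters, which is at most $2\binom nk$ if $n\ge3k$.*

*(b) On the instances of $\mathcal M(q,\varepsilon)$ with at most $N$ equilibria, $O(n^3N/q)$ parameters suffice.*

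*(c) We have $\operatorname{cd}(\mathcal E(q))\le n^{8kt}$. If $q\ge0.9$, then $\operatorname{cd}(\mathcal E(q))\le n^k$.*

*Proof of (a).* By Assumption 1, $P=(1-q')U+q'\mu$ for some $q'\in(0,1)$ and some distribution $\mu$ whose support is exactly $\mathcal{NE}(G)$. A regret is nonnegative, and it vanishes at $x$ if and only if $x_i\ell(x)\ge0$. Hence every score is at least $1-q'$, with equality exactly when the regret vanishes on $\mathcal{NE}(G)$.

The true pairs $(i,\ell_i)$ are candidates by Assumption 2, and they attain equality. So the regrets of all minimizers vanish on $\mathcal{NE}(G)$, and the true pairs alone exclude every other joint action. For the count, note that $\binom n{j-1}\le\frac12\binom nj$ when $3j\le n$. ∎

### 4.4 Necessary Conditions

Each lower bound starts from one distribution $P_0$ and changes the game without changing any answer that the method receives. The first lemma reduces this task to matching finitely many means.

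**Lemma 1.** *Fix a convex method with $D$ parameters and a distribution $P_0$ of full support. There is a linear space $V$ of functions on $\mathcal X$, containing the constants and of dimension at most $D+1$, with the following property. If $P>0$ and $\sum_x(P(x)-P_0(x))f(x)=0$ for all $f\in V$, then $P$ is a distribution on which the method has the same output as on $P_0$.*

*Proof.* Run the method on $P_0$, and consider a stage with a minimizer $\theta_0$. The losses are finite on the open set $\Theta$, so the subdifferential of the objective is the sum of the subdifferentials of its terms [18, Theorem 23.8]. Thus there are $g(x)\in\partial L(\theta_0,x)$ and $g_R\in\partial R(\theta_0)$ with $\mathbb E_{P_0}g+g_R=0$. Let $V$ be spanned by the constants and the coordinates of $g$, over all stages.

For $P$ as in the statement, $\mathbb E_Pg+g_R=0$. The objective at $\theta$ minus the objective at $\theta_0$ is therefore
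$$\sum_xP(x)\big[L(\theta,x)-L(\theta_0,x)-\langle g(x),\theta-\theta_0\rangle\big]+\big[R(\theta)-R(\theta_0)-\langle g_R,\theta-\theta_0\rangle\big].$$
Every bracket is nonnegative and every $P(x)$ is positive. The minimizers are thus the common zeros of the brackets, and this set is the same for $P$ and $P_0$. By induction, the two runs have the same stages and answers. ∎

The next lemma iterates the maximum-volume argument of Auerbach's lemma.

**Lemma 2.** *Let $v_1,\dots,v_M$ lie in a real vector space of dimension at most $d$, and let $T\ge1$ be an integer with $dT<M$. Then some $v_j$ equals $\sum_{i\ne j}c_iv_i$ with all $|c_i|\le1/T$.*

*Proof.* Choose among the vectors a basis of their span with the largest absolute determinant, and remove it. By Cramer's rule, every remaining vector is a combination of this basis with coefficients in $[-1,1]$. Repeat on the remaining vectors until $T$ bases have been removed. Some vector survives, because $dT<M$. It has $T$ representations with disjoint supports, and we average them. ∎

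#### 4.4.1 Uniform Noise

We need a game from which many disjoint sets of equilibria can be deleted separately.

**Lemma 3.** *Let $2\le k\le n/4$. There are a game of in-degree at most $k$ with three unused players, and $M$ conjunctions of $k$ literals, such that the sets of equilibria satisfying the respective conjunctions are nonempty, disjoint and of equal size. One can take $M=\lfloor n/2k\rfloor^k$. If $n\ge8k^4$, one can also take $M\ge\frac1{16}\binom nk$.*

*Proof.* Make one player constantly on. A tree of binary splits below it with $\Lambda$ leaves uses $2\Lambda-2$ players. It has one equilibrium state for each leaf, so we call it a *digit* with $\Lambda$ values.

For the first claim, take $k$ digits with $\Lambda=\lfloor n/2k\rfloor$ values each. With the three unused players this makes $4+k(2\Lambda-2)\le n$ players. A conjunction of one leaf from each digit holds at exactly one equilibrium.

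For the second claim, take $k$ digits with $k^2$ values each. For each value $v$, add a player $p_v$ whose rule is the disjunction of the $k$ leaves representing $v$. With the three unused players this makes at most $3k^3$ players. Below each $p_v$, place a tree of $j=\lfloor n/k^3\rfloor-3$ splits, each of them $k$-way. These trees use $jk^3\le n-3k^3$ players, and each has $\Lambda\ge(n/k^3-4)(k-1)$ leaves.

At an equilibrium, at most $k$ of these new leaves are on. Any $k$ leaves from distinct trees are on together at exactly $k!$ equilibria, one for each assignment of those trees to the digits. The conjunctions of such sets of leaves are therefore as required, and
$$M=\binom{k^2}k\Lambda^k\ \ge\ \frac12\cdot\frac{n^k}{k!}\Big(1-\frac{4k^3}n\Big)^k\Big(1-\frac1k\Big)^k\ \ge\ \frac{n^k}{16\,k!}.\qquad∎$$

**Theorem 2.** *For $2\le k\le n/4$ and every $q\in(0,1)$,*
$$\operatorname{cd}(\mathcal M_{\rm u}(q,\varepsilon))+1\ \ge\ \frac\varepsilon3\Big\lfloor\frac n{2k}\Big\rfloor^k .$$
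*If $n\ge8k^4$, the left side is also at least $\frac\varepsilon{48}\binom nk$.*

*Proof.* Take a game $G$ from Lemma 3, with $N$ equilibria and disjoint sets $C_1,\dots,C_M$. Suppose that a method has $D+1<\varepsilon M/3$, and let $V$ be given by Lemma 1 for $P_0=P_{G,q}$.

Apply Lemma 2 to the functionals $f\mapsto\sum_{x\in C_i}f(x)$ on $V$, with $T=\lceil2/\varepsilon\rceil\le3/\varepsilon$. With the resulting index $j$ and coefficients $c_i$, put
$$\mu=\frac1N\Big(\mathbf 1_{\mathcal{NE}(G)}-\mathbf 1_{C_j}+\sum_{i\ne j}c_i\mathbf 1_{C_i}\Big),\qquad P=(1-q)U+q\mu .$$
Then $P>0$, and $P$ and $P_0$ give the same mean to every $f\in V$.

Let $G'$ be obtained from $G$ by vetoing the conjunction that defines $C_j$. The support of $\mu$ is $\mathcal{NE}(G')$, and on this set
$$(1-1/M)(1-1/T)\ \le\ |\mathcal{NE}(G')|\,\mu(x)\ \le\ 1+1/T .$$
Since $M>T\ge2/\varepsilon$, we have $(G',P)\in\mathcal M_{\rm u}(q,\varepsilon)$. The method has the same output on $(G,P_0)$ and $(G',P)$, so it is wrong on one of them. ∎

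**Remark 1.** For fixed $\varepsilon$ and $n\ge8k^4$, Theorems 1(a) and 2 match up to a factor independent of $n$ and $k$. Up to that factor, a convex method needs one parameter for every possible neighborhood. For fixed $k$ and uniform noise, $O(n^2)$ parameters suffice if and only if $k\le2$.

#### 4.4.2 Nearly Uniform Noise

Once the noise may vary, a new equilibrium can be concealed by small changes to the probabilities of many non-equilibria.

**Theorem 3.** *Let $2\le k\le n-2$ and $N=\binom k{\lfloor k/2\rfloor}^{\lfloor(n-2)/k\rfloor}$. Then*
$$\operatorname{cd}(\mathcal M(q,\varepsilon))+1\ \ge\ \frac{\varepsilon(1-q)}8\,N .$$
*This holds even if the games have at most $N+1$ equilibria and $P$ is constant on the PSNE set.*

*Proof.* Set aside two players $\sigma,\sigma'$, and form $\lfloor(n-2)/k\rfloor$ groups of $k$ other players. Put $\kappa=\lfloor k/2\rfloor$. A player $i$ in a group has
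$$\ell_i(x)=2\kappa-1-\sum_{j}(1+x_j),$$
where the sum runs over the rest of its group. It wants to be on exactly when fewer than $\kappa$ of the others are on. A group is therefore in equilibrium exactly when $\kappa$ of its members are on. All remaining players, including $\sigma$ and $\sigma'$, have $\ell_i=-1$. This game $G_0$ has $N$ equilibria.

Let $Z$ be the set of the $2^{n-2}$ joint actions in which $\sigma$ and $\sigma'$ are on. For $z\in Z$, define $G_z$ by letting $\sigma$ and $\sigma'$ copy each other and adding $2kz_i(1+x_\sigma)$ to every other $\ell_i$. The in-degree is at most $k$. When $\sigma$ is off, the added terms vanish. When $\sigma$ is on, they force the joint action $z$. Hence
$$\mathcal{NE}(G_z)=\mathcal{NE}(G_0)\cup\{z\}.$$
All payoffs are odd integers, so Assumption 2 holds.

Suppose that $D+1<\varepsilon(1-q)N/8$, and let $V$ be given by Lemma 1 for $P_0=P_{G_0,q}$. Put $T=\lceil2^n/(\varepsilon(1-q)N)\rceil$, so that $T\ge4$ and $(D+1)T<2^{n-2}$. Apply Lemma 2 to the evaluation functionals at the points of $Z$. We obtain $z\in Z$ and coefficients $|c_y|\le1/T$ such that
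$$P=P_0+\frac qN\Big(\mathbf 1_{\{z\}}-\sum_{y\in Z\setminus\{z\}}c_y\mathbf 1_{\{y\}}\Big)$$
gives the same mean as $P_0$ to every $f\in V$.

On $\mathcal{NE}(G_z)$, $P$ has the constant value $(1-q)2^{-n}+q/N$. This is within a factor $1+1/N\le1+\varepsilon$ of $P_{G_z,q}$. Elsewhere,
$$|P(y)-(1-q)2^{-n}|\le\frac q{NT}\le\varepsilon(1-q)2^{-n}.$$
Thus Assumption 1 holds and $(G_z,P)\in\mathcal M(q,\varepsilon)$. By Lemma 1, the method is wrong on $(G_0,P_0)$ or on $(G_z,P)$. ∎

**Remark 2.** For $k=2$, allowing $\tilde p_{\max}$ to exceed $\tilde p_{\min}$ by one percent raises the number of parameters from $\Theta(n^2)$ to $\Omega(2^{n/2})$. For $k=n-2$ the bound is $\Omega(2^n/\sqrt n)$, close to the size of the whole probability table. By Theorem 1(b), the bound is tight up to a factor $O(n^3)$ among games with at most $N+1$ equilibria, for fixed $q$ and $\varepsilon$.

#### 4.4.3 The Parity Model

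The preceding proofs force an error on a small part of the PSNE set. In the parity model we force almost the whole output to be wrong, although few samples identify the game. Norms in this section are taken with respect to $U_B$. Define
$$\varphi_\omega=\sum_{J\subseteq[r],\,|J|\ge t}\ \prod_{a\in J}y_a\ =\ 2^r\mathbf 1_{A_\omega}-\sum_{|J|<t}\ \prod_{a\in J}y_a .$$
The last sum has $m_t\le(r+1)^{t-1}\le(\log n)^{4(t-1)}$ terms. By the choice of $t$,
$$qm_t\le0.99.\tag{2}$$

The density $1+q\varphi_\omega$ puts mass about $q$ on $A_\omega$, and its moments of order below $kt$ are those of $U_B$. We must adjust it to match an arbitrary space $V$ exactly. The difficulty is that $V$ may contain functions concentrated on very few points. The next lemma isolates those points.

**Lemma 4.** *Let $V$ be a space of functions on $B$ of dimension at most $d$, where $1\le d\le2^{r/4}$. There is a set $H\subseteq B$ such that at least half of the indices $\omega$ satisfy all of the following:*

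1. $|A_\omega\cap H|\le0.003\,|A_\omega|$;
2. $\mathbb E_{A_\omega}|f|\le6d\,\|f\|_1$ *for all* $f\in V$;
3. $\big|\mathbb E_B[\varphi_\omega f\,\mathbf 1_{B\setminus H}]\big|\le e\sqrt{6d}\,(r/s)^{kt/2}\,\|f\|_1$ *for all* $f\in V$.

*Proof.* Choose a basis $f_1,f_2,\dots$ of $V$ with the largest absolute determinant subject to $\|f_i\|_1\le1$. By Cramer's rule, the coefficients of any $f\in V$ in this basis are at most $\|f\|_1$ in absolute value. So $w=\sum_i|f_i|$ satisfies $|f|\le\|f\|_1w$ pointwise and $\mathbb E_Bw\le d$. Put $H=\{w>2000d\}$, so that $U_B(H)\le1/2000$.

Let $\omega$ be uniformly random. Because of the random signs, each point of $B$ lies in $A_\omega$ with probability $2^{-r}$. The average of $U_{A_\omega}$ is therefore $U_B$. By Markov's inequality, each of the events $U_{A_\omega}(H)>0.003$ and $\mathbb E_{A_\omega}w>6d$ has probability at most $1/6$. Outside these events, items 1 and 2 hold.

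For item 3, define the linear map $(\Phi f)(\omega)=\mathbb E_B[\varphi_\omega f\mathbf 1_{B\setminus H}]$. Fix $f\in V$ with $\|f\|_1=1$ and let $F=f\mathbf 1_{B\setminus H}$. Then $\|F\|_1\le1$ and $\|F\|_\infty\le2000d\le e^r$, which gives $\mathbb E_B|F|^{1+1/r}\le e$. The hypercontractive inequality [17, Chapter 9] states that the Fourier coefficients of any real function on a cube satisfy
$$\sum_S\gamma^{|S|}\widehat F(S)^2\le\|F\|_{1+\gamma}^2\qquad(0\le\gamma\le1).$$
Taking $\gamma=1/r$ yields $\sum_Sr^{-|S|}\widehat F(S)^2\le e^2$.

Let $S_J$ be the set of chosen bits in the blocks $J$. Averaging over the signs removes all cross terms, so
$$\mathbb E_\omega(\Phi f)^2=\sum_{|J|\ge t}\mathbb E_\omega\widehat F(S_J)^2.$$
A fixed set $S$ can equal $S_J$ for at most one $J$, and it does so with probability at most $s^{-|S|}$. Since $s\ge r$,
$$\mathbb E_\omega(\Phi f)^2\le\sum_{|S|\ge kt}s^{-|S|}\widehat F(S)^2\le e^2(r/s)^{kt}.\tag{3}$$

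To treat all $f$ at once, take an orthonormal basis $\psi_1,\psi_2,\dots$ of $\Phi(V)$ in $L^2(\omega)$. It has at most $d$ elements. By Cauchy–Schwarz and (3), for every $f\in V$ and every $\omega$,
$$|(\Phi f)(\omega)|^2\le e^2(r/s)^{kt}\,\|f\|_1^2\sum_i\psi_i(\omega)^2 .$$
The last sum has mean at most $d$, so it exceeds $6d$ with probability at most $1/6$. A union bound over the three bad events completes the proof. ∎

**Theorem 4.** *For every convex method with $D\le(n/\log^8n)^{kt}$ parameters, there is an instance $(G,P)\in\mathcal E(q)$ on which its output $\widehat A$ satisfies*
$$|\widehat A\cap\mathcal{NE}(G)|\le|\widehat A|/n .$$
*Consequently $\operatorname{cd}(\mathcal E(q))=n^{\Theta(kt)}$.*

*Proof.* Let $P_0=0.995\,U_B+0.005\,U$, and let $\widehat A$ be the output on $P_0$. Take $V$ from Lemma 1 and restrict it to $B$. Since $k\le\frac12\log n$ and $t\le\log n$, we have $d=D+1\le n^{kt}\le2^{r/4}$. So Lemma 4 applies.

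For random $\omega$, the mean of $|\widehat A\cap A_\omega|$ is at most $2^{-r}|\widehat A|$. Hence $|\widehat A\cap A_\omega|>|\widehat A|/n$ has probability at most $n2^{-r}<1/2$. Fix an $\omega$ outside this event that satisfies the conclusions of Lemma 4, and write $A=A_\omega$. It remains to find a $P$ that satisfies (1) and produces the output $\widehat A$.

Consider the function
$$\Delta=q\,\varphi_\omega\mathbf 1_{B\setminus H}+2^{r/2}\mathbf 1_A .$$
Its second term keeps the equilibria in $H$ likelier than the non-equilibria. By Lemma 4, the functional $f\mapsto\mathbb E_B[\Delta f]$ on $(V,\|\cdot\|_1)$ has norm at most
$$e\sqrt{6d}\,(r/s)^{kt/2}+6d\,2^{-r/2}.$$
We have $r/s=O(\log^7n/n)$ and $d\le2(n/\log^8n)^{kt}$, so the first term tends to zero uniformly in $k$ and $q$. The second is at most $6\cdot2^{-r/4}$. The norm is therefore at most $0.005$.

By the Hahn–Banach theorem, there is $\xi:B\to[-0.005,0.005]$ with $\mathbb E_B[\xi f]=\mathbb E_B[\Delta f]$ for all $f\in V$. Put
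$$p=1+\Delta-\xi,\qquad P=0.995\,p\,U_B+0.005\,U .$$
Then $P$ and $P_0$ give the same mean to every function in the space of Lemma 1.

We have $|\varphi_\omega|\le m_t$ on $B\setminus A$ and $\varphi_\omega=2^r-m_t\ge0$ on $A$. Together with (2), this gives
$$0.005\le p\le2\ \text{ on }B\setminus A,\qquad 2^{r/2}\le p\le2+2^{r/2}+q2^r\ \text{ on }A,\qquad p\ge q2^r\ \text{ on }A\setminus H .$$
The first bound gives $0<P\le3/|B|$ outside $A$. The second gives $3n/|B|\le P\le1.01q/|A|$ on $A$, because $q\ge1/n$. The third gives $P(A)\ge0.995\cdot0.997\,q\ge0.99q$. So (1) holds, and by Lemma 1 the output on $P$ is $\widehat A$.

This output differs from the nonempty set $A$. The last claim now follows from Theorem 1(c). ∎

**Remark 3 (Strong signal).** For $q=0.99$, more than 98% of the probability lies on equilibria and $O(k\log n)$ samples suffice for exact recovery. Convex methods need $n^{(1-o(1))k}$ parameters, and $n^k$ are enough.

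**Remark 4 (Weak signal).** Take $q=1/n$, the signal level used for the lower bound in [1]. Games of in-degree one then need $n^{\Theta(\log n/\log\log n)}$ parameters, although $O(n\log n)$ samples suffice.

**Remark 5 (Tuning).** The method may be allowed to output a list of $2^{r/2}$ sets. A union bound in the choice of $\omega$ shows that all of them fail on one instance. So it does not help to let an oracle select the best penalty from a grid whose fits stay within the parameter budget.

**Concluding Remarks.** Our bounds concern the size of deterministic convex methods that are consistent on a whole model. They are not running-time bounds for algorithms that inspect individual samples, and they do not cover losses drawn at random after the distribution is fixed. We have not determined the optimal dependence on $\varepsilon$ in Theorems 2 and 3, or the constant in the exponent for weak signals. We also do not know whether polynomially many parameters suffice for approximate recovery of all games of fixed in-degree when the signal is constant and the noise is arbitrary.

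## Appendix A: Detailed Proofs

*Proof of Proposition 1.* Given $m=\lceil30k\log n/q\rceil$ samples, output a set $A_{\omega'}$ that contains the most samples. Let $\omega$ be the true index, and let $M$ be the number of samples in $A_\omega$. By the Chernoff bound, $M\ge12k\log n$ with probability at least $1-1/n$. Condition on which samples lie in $A_\omega$, and assume this inequality.

Suppose that $\omega'$ differs from $\omega$ in $j\ge1$ blocks. In each of these blocks the two parity conditions are contradictory or independent, so $|A_\omega\cap A_{\omega'}|\le2^{-j}|A_\omega|$. By (1), a sample in $A_\omega$ lies in $A_{\omega'}$ with probability at most $1.03\cdot2^{-j}$. Since $P(A_\omega)\le0.9999$, any other sample lies in $A_{\omega'}$ with probability at most $3\cdot10^4\cdot2^{-r}$.

Let $M'$ be the number of samples in $A_{\omega'}$, and put $\beta=2^{j/2}$. Markov's inequality for $\beta^{M'}$ gives
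$$\Pr\{M'\ge M\}\le\Big(\frac{1+1.03(\beta-1)/\beta^2}\beta\Big)^M\exp\big(3\cdot10^4\,m\,2^{-r/2}\big)\le2\cdot2^{-jM/6}.$$
Here we used $(\beta-1)/\beta^2\le1/4$ and $1.2575<2^{1/3}$. There are at most $(2rs^k)^j\le n^{kj}$ such indices $\omega'$. The conditional probability of error is thus at most $\sum_{j\ge1}2n^{-kj}\le4/n$.

For the lower bound, use the distributions
$$0.995\big((1-q)U_B+qU_{A_\omega}\big)+0.005\,U,$$
which satisfy (1). By convexity, each has Kullback–Leibler divergence at most $qr$ bits from $0.995\,U_B+0.005\,U$. There are $(2s^k)^r$ distinct PSNE sets. By Fano's inequality, success probability $1/2$ requires $mqr+1\ge\frac12rk\log s$. ∎

*Proof of Theorem 1(b).* If $N>q2^n/16$, estimate all $2^n$ probabilities. Otherwise we use random subsets, as in group testing.

Let $Q$ contain each joint action independently with probability $\pi=q/(32N)$. Let $A$ be a PSNE set of size at most $N$, and let $z\notin A$. Call $Q$ a *witness* for $(A,z)$ if $z\in Q$, $Q\cap A=\emptyset$ and $|Q|\le1+4\pi2^n$. This happens with probability at least $\pi(1-N\pi-1/4)\ge\pi/2$.

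Under Assumption 2, a PSNE set is determined by the $n$ threshold functions $\operatorname{sign}\ell_i$, with $\operatorname{sign}0=1$. There are at most $2^{n^2}$ threshold functions of $n-1$ variables, and hence at most $2^{n^3+n}$ pairs $(A,z)$. By a union bound, some family of $O(n^3/\pi)$ sets contains a witness for every pair. The method estimates $P(Q)$ for each set in this family.

Consider two instances $(G,P)$ and $(G',P')$ with different PSNE sets, say $z\in\mathcal{NE}(G')\setminus\mathcal{NE}(G)$. A witness $Q$ for $(\mathcal{NE}(G),z)$ satisfies
$$P(Q)\le\tfrac32(2^{-n}+4\pi)\le\frac{9q}{32N}<\frac q{2N}\le P'(Q).$$
So the estimated probabilities determine the PSNE set. ∎

*Proof of Theorem 1(c).* Let $h=\lceil\log(300/q)/(2\log\log n)\rceil$. For large $n$ we have $h\le\log n$ and $2h+1\le4t+4\le8t$. The method estimates the mean of $\mathbf 1_B$ times each monomial of degree at most $k(2h+1)$ in the bits. This takes at most $n^{8kt}$ parameters.

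It suffices to show that these means differ for any two instances $(G_\omega,P)$ and $(G_{\omega'},P')$ whose indices differ in some block $a$. With $y_1,\dots,y_r$ defined by $\omega$, put
$$g=\Big(\frac1r\sum_by_b\Big)^{2h},\qquad f=\mathbf 1_B\,y_a\,g .$$
The mean of $f$ is determined by the estimated means, and $|f|\le1$. Under $U_B$ the $y_b$ are independent uniform signs, so
$$\mathbb E_Bg\le(2h/r)^h\le(\log n)^{-2h}\le q/300.$$
By (1), in either instance the non-equilibria contribute at most $0.01q$ in absolute value to the mean of $f$. Since $f=1$ on $A_\omega$, we get $\mathbb E_Pf\ge0.98q$.

Under $U_{A_{\omega'}}$ the blocks are independent, and $y_a$ is either identically $-1$ or a uniform sign. Flipping $y_a$ changes $g$ by at most $4h/r$, so $\mathbb E_{A_{\omega'}}f\le2h/r$. By (1), the restriction of $P'$ to $A_{\omega'}$ equals $1.01q\,U_{A_{\omega'}}$ minus a nonnegative measure of mass at most $0.02q$. Therefore
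$$\mathbb E_{P'}f\le1.01q\cdot\frac{2h}r+0.02q+0.01q<0.98q.$$

If $q\ge0.9$, use $f=\mathbf 1_By_a$ instead. The non-equilibria have mass at most $0.109$, so the same reasoning gives $\mathbb E_Pf\ge0.78$ and $\mathbb E_{P'}f\le0.13$. At most $n^k$ monomials are needed. ∎

## Appendix B: A Counterexample to the Recovery Guarantee of [1]

We use the notation of [1]. Let $n=20$, $\mathbf W^*=0$ and $b_i^*=-2$ for all $i$. The only equilibrium is the all-ones vector. Each support $S_i$ consists of the bias alone, so we take $k=1$. Use global noise with $q_g=10^{-4}$. Then
$$\rho_{\min}=2,\qquad D_{\max}=1,\qquad C_{\min}=(e+e^{-1})^{-2}\approx0.105,$$
$$\nu<2\cdot10^{-5},\qquad K=\tfrac5{32}C_{\min}^2-\nu>1.6\cdot10^{-3}.$$
All hypotheses of Theorem 1 of [1] hold with $\lambda=10^{-3}$ once the number of samples is large.

The gradient of the logistic loss at the origin is $-\frac12$ times the empirical mean of the feature vector $\mathbf z_i$. Each coordinate of $\mathbf z_i$ has mean at most $q_g$ in absolute value. With probability tending to one, the gradient therefore has $\ell_\infty$ norm below $\lambda$, and the estimate is zero for every player. All $2^{20}$ joint actions are then equilibria of the estimated game, contrary to the conclusion of that theorem. Its proof argues that true equilibria remain equilibria of the estimate, but does not address the reverse inclusion.
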